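# Lower Bounds and Nearly Optimal Line Decompositions for an Asynchronous Method with an Unknown Contact Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asynchronous space decomposition method of Tai and Tseng for the discrete Laplacian when the solution is prescribed on a set of nodes that is not known in advance. This is the situation near a nondegenerate solution of an obstacle problem. The subspaces are lines, and both the lines and their constant stepsizes are chosen independently of the set. In three dimensions, once reads may be one step out of date, every such choice needs at least of order $h^{-1/2}$ steps in the worst case to halve the energy error. A decomposition into thin rotated splines attains this bound up to logarithms. By comparison, the multigrid nodal basis needs at least of order $h^{-2/3}$ steps, while without delays a suitable decomposition needs only polylogarithmically many. In dimension $d\ge3$ the lower bound has exponent $(d-2)/(d-1)$, which is also sharp for $d=4$. The bounds count time steps, not arithmetic operations, and for obstacle problems the upper bounds are local.

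## 1 Introduction

Asynchronous iterations let processors work with outdated information instead of waiting for one another. Tai and Tseng [11] analyzed such an iteration for space decomposition, with delays bounded by an integer $B$. Their rate is governed by a stability constant $C_1$ and an interaction constant $C_2$. For unconstrained elliptic problems they showed that both constants are independent of the mesh size $h$ when the subspaces are the lines spanned by the multigrid nodal basis functions. Their 1998 report leaves obstacle problems for further study, and the journal version treats an overlapping domain decomposition for them.

An obstacle changes the problem because a line stops contributing once its generator meets the contact set. Synchronous multilevel and Schwarz methods for obstacle problems have been much studied (see [1], [5], [6], [9], [10]), as have multilevel methods on domains that the coarse meshes do not resolve [7]. The classical multilevel estimates lose powers of $|\log h|$ in two dimensions and a power of $h$ in three. Matching upper and lower bounds for successive correction with the nodal multilevel decomposition were recently obtained in [12]. These results concern particular decompositions, so they do not say whether better basis functions would remove the loss. We know of no earlier lower bound for the asynchronous method that covers all choices of lines.

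In this paper we allow any finite family of lines, with any constant stepsizes in $(0,1]$, provided that they do not depend on the contact set. Let $T_*$ be the number of time steps needed to halve the energy error, in the worst case over contact sets, initial points and admissible delays. We obtain two results for the discrete Laplacian on a cube.

First, for $d\ge3$ and $B\ge2$, every choice satisfies
$$T_*\ \ge\ c\,B\min\{B,1/\bar\gamma\}\,h^{-(d-2)/(d-1)},$$
where $\bar\gamma$ is the largest stepsize (Theorem 1). Nothing is assumed about the number, shape, sign or support of the generators.

Second, for $d=3,4$ we construct lines and a common stepsize below $1/B$ for which
$$T_*\ \le\ C B^2h^{-(d-2)/(d-1)}|\log h|^{3d+4}$$
(Theorem 2). Thus the optimal mesh exponent in three dimensions is $1/2$, and the nodal basis does not attain it (§7.2). For stepsizes at most $1/B$, a range that contains those admitted in [11], the dependence on $B$ is sharp as well. A variant of the construction has polylogarithmic $T_*$ when $B=1$, so the power of $h$ is caused by the delays.

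Several ingredients are borrowed. Choosing delays according to the signs of matrix entries goes back to Chazan and Miranker [3]. Our contact sets have the critical density of Cioranescu and Murat [4]. Decomposition by local minima is due to Mandel [9] and Tai [10], and the use of thin functions in many orientations is suggested by ridgelets [2].

## 2 Problem Description and Decomposition into Lines

Let $d\ge3$ and $n=1/h=2^J$ with $J\ge1$. We measure lengths in mesh units. Let $\Omega=\{1,\dots,n-1\}^d$ and $N=|\Omega|$, and let $V$ be the space of real functions on $\mathbb Z^d$ that vanish outside $\Omega$. Put
$$a(u,v)=\langle Au,v\rangle=\sum_{\{x,y\}}(u(x)-u(y))(v(x)-v(y)),\qquad \|v\|^2=a(v,v),$$
where the sum is over lattice edges, $-A$ is the lattice Laplacian, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Euclidean norms are written $|\cdot|$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $d$.

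For a *contact set* $Z\subsetneq\Omega$, let $V_Z=\{v\in V: v|_Z=0\}$. We consider
$$\min_{v\in V_Z}F(v),\qquad F(v)=\tfrac12\|v\|^2-\langle f,v\rangle, \tag{1}$$
and denote the solution by $\bar u$. The relation to obstacle problems is given in §7.1.

Let $\psi_1,\dots,\psi_m$ be nonzero elements of $V$, with repetitions allowed. For problem (1) only the indices in $I_Z=\{i:\psi_i\in V_Z\}$ are used. We assume that these vectors span $V_Z$ for every $Z$. Let $C_1$ be the least constant such that every $v\in V$ has a representation
$$v=\sum_i c_i\psi_i,\qquad |c|\le C_1\|v\|,\qquad c_i=0\ \text{ unless }\operatorname{supp}\psi_i\subset\operatorname{supp}v. \tag{2}$$
Define $S_Zv=\sum_{i\in I_Z}a(v,\psi_i)\psi_i$ on $V_Z$. The least value of $|c|^2$ over representations of $v\in V_Z$ indexed by $I_Z$ is $a(S_Z^{-1}v,v)$. This value is largest when $Z$ is the whole zero set of $v$. Hence
$$C_1^{-2}=\min_Z\lambda_{\min}(S_Z). \tag{3}$$

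Let $C_2$ and $\Lambda$ be the spectral norms of
$$\mathcal E=\big[\,|a(\psi_i,\psi_j)|\,\big]\qquad\text{and}\qquad\big[a(\psi_i,\psi_j)\big],$$
respectively. Then
$$\sum_i a(v,\psi_i)^2\le\Lambda\|v\|^2,\qquad C_1^{-2}\le\Lambda\le C_2. \tag{4}$$
The number $\kappa=C_1^2C_2\ge1$ is unchanged when all the $\psi_i$ are multiplied by a common factor.

**Remark 1.** For unit vectors $\psi_i$, the numbers $C_1$ and $C_2$ are the best constants for which conditions (5) and (6) of the report [11] hold for every $Z$. The absolute values in $\mathcal E$ appear because the increment in their condition (6) may depend on both indices.

## 3 The Asynchronous Method

Assign to processor $i$ a line, spanned by $\phi_i$ with $\|\phi_i\|=1$, and a stepsize $\gamma_i\in(0,1]$. Put $\psi_i=\sqrt{\gamma_i}\,\phi_i$ and $\bar\gamma=\max_i\gamma_i$. The constants of §2 will refer to these $\psi_i$.

At each time $t$ in a set $T^i\subset\{0,1,\dots\}$, processor $i\in I_Z$ minimizes $F$ along its line, starting from a possibly outdated point $z_i(t)$. It then applies the fraction $\gamma_i$ of the correction. In coordinates,
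$$u(t)=\sum_{j\in I_Z}x_j(t)\psi_j,\qquad z_i(t)=\sum_{j\in I_Z}x_j(\tau^i_j(t))\psi_j,$$
$$x_i(t+1)=x_i(t)+s_i(t),\qquad s_i(t)=\begin{cases}-a(z_i(t)-\bar u,\psi_i),&t\in T^i,\\0,&t\notin T^i.\end{cases} \tag{5}$$
A schedule is *admissible* if every $B$ consecutive times meet every $T^i$, and
$$\max\{0,t-B+1\}\le\tau^i_j(t)\le t,\qquad \tau^i_i(t)=t.$$
With equal stepsizes, this is the method of [11, §3] applied to (1).

Write $E(t)=F(u(t))-F(\bar u)=\frac12\|u(t)-\bar u\|^2$. The *halving time* $T_*$ is the least integer such that $E(t)\le E(0)/2$ for all $t\ge T_*$, all $Z$ and $f$, all initial points, and all admissible schedules. If there is no such integer, $T_*=\infty$.

## 4 Convergence Rate in Terms of $C_1$ and $C_2$

We first show that $C_2$ limits the stepsizes of the method itself, and is not only a feature of its analysis.

**Lemma 1** *(Delay Estimate). If $B\ge2$, then $T_*\ge \frac1{72}B\min\{B,1/\bar\gamma\}\,\kappa$.*

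**Proof.** Assume $T_*<\infty$. Take $Z=\emptyset$ and $f=0$, and let every processor update at every time. With $G=[a(\phi_i,\phi_j)]$ and $y_i=\sqrt{\gamma_i}\,x_i$, formula (5) becomes
$$y_i(t+1)=(1-\gamma_i)y_i(t)+\gamma_i\eta_i,\qquad \eta_i=-\sum_{j\ne i}G_{ij}\,y_j(\tau_j^i(t)).$$
Let $H=\lfloor B/2\rfloor$. During the period $kH\le t<(k+1)H$, let processor $i$ read each $y_j$, $j\neq i$, at one fixed time, either $(k-1)H$ or $kH$. For $k=0$ use time $0$. The delays are at most $2H-1\le B-1$.

The input $\eta_i$ is then constant during the period, so
$$y_i((k+1)H)-y_i(kH)=\omega_i\,(\eta_i-y_i(kH)),\qquad \omega_i=1-(1-\gamma_i)^H.$$
Let $\delta_i^k$ be the absolute value of this displacement. Let $W=\operatorname{diag}(\omega_i)$ and $G_0=[\,|G_{ij}|\,]-I$. For $k\ge1$, the largest and smallest available values of $\eta_i$ differ by $(G_0\delta^{k-1})_i$. Choosing for each $i$ the one farther from $y_i(kH)$ gives
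$$\delta^k\ge\tfrac12WG_0\,\delta^{k-1}\quad\text{componentwise.}$$

Suppose that $WG_0$ has spectral radius $\rho>2$, and let $p\ge0$ be a left Perron vector. Take $y(0)$ to be the $i$th coordinate vector for an $i$ with $p_i>0$. Then $p\cdot\delta^0>0$ and $p\cdot\delta^k\ge(\rho/2)^kp\cdot\delta^0$. Hence $\max_i(WG_0\delta^{k-1})_i\to\infty$. Switching processor $i$ between its two extreme choices in period $k$ changes $u((k+1)H)$ by a vector of norm $(WG_0\delta^{k-1})_i$. So the supremum of $E((k+1)H)$ over schedules tends to infinity, which contradicts $T_*<\infty$.

Thus $\rho\le2$, and $W^{1/2}(I+G_0)W^{1/2}$ has norm at most $3$. Since
$$\omega_i\ge\frac{\gamma_iH}{1+\gamma_iH}\ge\frac{\gamma_i}{6}\min\{B,1/\bar\gamma\},$$
we obtain
$$C_2\le 18/\min\{B,1/\bar\gamma\}. \tag{6}$$

Now take $Z$ attaining (3), and let the initial error be a corresponding eigenvector. Let all processors update, without delay, at times $B-1,2B-1,\dots$. Then
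$$E(t)=(1-C_1^{-2})^{2\lfloor t/B\rfloor}E(0).$$
It follows that $T_*\ge BC_1^2/4$, by Bernoulli's inequality if $C_1\ge1$ and by $T_*\ge B$ otherwise. Combining this with (6) proves the lemma. ∎

The converse is a quadratic version of the descent argument in [11, §4], arranged to retain the dependence on $B$.

**Lemma 2** *(Rate Estimate). If $C_2\le1/(2B)$, then $E(t)\le2^{-\lfloor t/T_0\rfloor}E(0)$ for every $Z$ and every admissible schedule, where $T_0=2B\lceil6C_1^2\rceil$.*

**Proof.** Set $s(\tau)=0$ for $\tau<0$ and $g_i(t)=a(u(t)-\bar u,\psi_i)$ for $i\in I_Z$. For $t\in T^i$,
$$|s_i(t)+g_i(t)|\le\sum_j\mathcal E_{ij}\sum_{\tau=t-B+1}^{t-1}|s_j(\tau)|.$$
Expanding the quadratic $F$ therefore gives
$$E(t+1)-E(t)\le-\Big(1-\frac{C_2}2\Big)|s(t)|^2+C_2|s(t)|\sum_{\tau=t-B+1}^{t-1}|s(\tau)|.$$
Define
$$L(t)=E(t)+\frac{C_2}2\sum_{\tau=t-B+1}^{t-1}(\tau-t+B)|s(\tau)|^2.$$
Using $2|s(t)||s(\tau)|\le|s(t)|^2+|s(\tau)|^2$, we find
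$$L(t+1)\le L(t)-(1-BC_2)|s(t)|^2\le L(t)-\tfrac12|s(t)|^2. \tag{7}$$

Fix $t\ge B$ and let $U=\sum_{\tau=t-B}^{t+B-1}|s(\tau)|^2$. Each $i$ has an update time $t^i\in[t,t+B)$, and
$$g_i(t)=-s_i(t^i)+a(u(t)-z_i(t^i),\psi_i).$$
Hence $|g(t)|\le(1+C_2\sqrt{2B})\sqrt U\le2\sqrt U$. By (2), $E(t)\le\frac12C_1^2|g(t)|^2$. Since $C_1^2\ge2$ by (4), we get $L(t)\le(2C_1^2+\frac14)U\le3C_1^2U$. Together with (7), this yields
$$L(t+B)\le6C_1^2\,\big(L(t-B)-L(t+B)\big).$$
So $L$ decreases at least by the factor $1+1/(6C_1^2)$ every $2B$ steps. Since $E\le L$ and $L(0)=E(0)$, the lemma follows. ∎

## 5 A Lower Bound for All Decompositions

Let $N_i=|\operatorname{supp}\psi_i|$ and
$$\Sigma=\sum_i e^{-N_i/n^2}\langle1,\psi_i\rangle^2.$$
This quantity measures how much of a smooth residual is detected by generators with at most about $n^2$ nonzero entries. We bound it from both sides.

**Lemma 3** *(Survival Estimate). $Nn^2\lesssim C_1^2\,\Sigma$.*

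**Proof.** Put each node in $Z$ independently with probability $n^{-2}$. Let $\eta(x)=\prod_l\sin(\pi x_l/n)$ on $\Omega$, and let $v$ equal $\eta$ off $Z$ and $0$ on $Z$. Then
$$\mathbb E\langle1,v\rangle\gtrsim N,\qquad \mathbb E\|v\|^2\le\|\eta\|^2+2d\,\mathbb E|Z|\lesssim N/n^2.$$
By (2),
$$\langle1,v\rangle\le C_1\|v\|\Big(\sum_{i\in I_Z}\langle1,\psi_i\rangle^2\Big)^{1/2}. \tag{8}$$
This is trivially true if $Z=\Omega$. The probability that $i\in I_Z$ is at most $e^{-N_i/n^2}$. Taking expectations in (8) and applying the Cauchy–Schwarz inequality gives $N^2\lesssim C_1^2(N/n^2)\Sigma$. ∎

For the opposite bound we apply (2) to functions supported in small cubes. The family must contain local generators at every scale, and $C_2$ limits how strongly the other generators can interact with them.

**Lemma 4** *(Interaction Estimate). For every $R\in\{1,2,4,\dots\}$,*
$$\Sigma\lesssim N\big(C_1^2C_2^2R^2+C_2\,n^2R^{2-d}\big).$$

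**Proof.** For $x\in\Omega$, let $g_x\in V$ be the Green function, so that $a(g_x,v)=v(x)$. Comparison with the Green function of $\mathbb Z^d$ [8, Thm. 4.3.1] gives
$$0\le g_x(y)\lesssim(1+|x-y|)^{2-d}.$$
For $r=1,2,4,\dots$, let $g_{r,x}$ be the $a$-orthogonal projection of $g_x$ onto the functions in $V$ supported in $Q_r(x)=\{y:|y-x|_\infty<r\}$. Set $g_{1/2,x}=0$.

For $r\ge1$, the difference $g_x-g_{r,x}$ is harmonic in $Q_r(x)\cap\Omega$ and equals $g_x$ elsewhere. By orthogonality and the maximum principle,
$$\|g_x-g_{r,x}\|^2=(g_x-g_{r,x})(x)\lesssim r^{2-d}. \tag{9}$$
The bound also holds for $r=1/2$. Thus $v_{r,x}=g_{r,x}-g_{r/2,x}$ is supported in $Q_r(x)$ and satisfies $\|v_{r,x}\|^2\lesssim r^{2-d}$.

With $r$ running over $1,2,\dots,R$ in powers of two,
$$\psi_i(x)=\sum_{r}a(\psi_i,v_{r,x})+a(\psi_i,g_x-g_{R,x}).$$
Summing over $x\in\operatorname{supp}\psi_i$ gives
$$|\langle1,\psi_i\rangle|\le\sum_{r}X_i^r+\sqrt{N_i}\,Y_i, \tag{10}$$
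where
$$X_i^r=\sum_{x\in\Omega}|a(\psi_i,v_{r,x})|,\qquad Y_i^2=\sum_{x\in\Omega}a(\psi_i,g_x-g_{R,x})^2.$$
By (4) and (9), $|Y|^2\lesssim C_2NR^{2-d}$.

Fix $r$, write $v_{r,x}=\sum_jc_{jx}\psi_j$ as in (2), and put $y_j=\sum_x|c_{jx}|$. If $c_{jx}\ne0$, then $\operatorname{supp}\psi_j\subset Q_r(x)$. For a given $j$ this happens for at most $(2r)^d$ nodes $x$. Therefore
$$|y|^2\le(2r)^d\sum_{x}\sum_jc_{jx}^2\lesssim C_1^2Nr^2.$$
Since $X^r\le\mathcal Ey$ componentwise, $|X^r|\lesssim C_1C_2\sqrt N\,r$. Summing the geometric series gives $|\sum_rX^r|\lesssim C_1C_2\sqrt N\,R$.

Finally, square (10), multiply by $e^{-N_i/n^2}$ and sum over $i$. Using $N_ie^{-N_i/n^2}\le n^2$ completes the proof. ∎

Lemmas 3 and 4 give a constant $C_0\ge1$, depending only on $d$, such that
$$n^2\le C_0\big(\kappa^2R^2+\kappa\,n^2R^{2-d}\big).$$
Choose the least power of two $R$ with $R^{d-2}\ge2C_0\kappa$. The last term can then be absorbed on the left, and
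$$n^2\lesssim\kappa^{2+2/(d-2)}=\kappa^{2(d-1)/(d-2)}.$$
With Lemma 1, this proves our first result.

**Theorem 1.** *Let $d\ge3$ and $B\ge2$. Consider the method (5) for problem (1), with any lines satisfying the spanning assumption of §2 and any constant stepsizes $\gamma_i\in(0,1]$, all chosen independently of $Z$. Then*
$$C_1^2C_2\gtrsim h^{-\frac{d-2}{d-1}},\qquad T_*\gtrsim B\min\{B,1/\bar\gamma\}\,h^{-\frac{d-2}{d-1}}.$$

## 6 A Decomposition That Attains the Exponent

In this section $d\in\{3,4\}$. We use splines supported on plates with two long sides and $d-2$ short sides, and we average over the orientation of the plates.

### 6.1 Construction of the subspaces

*Orientations.* Let $\mathbb P$ be the set of real lines through $0$ in $\mathbb R^3$ if $d=3$, and the set of complex lines through $0$ in $\mathbb C^2=\mathbb R^4$ if $d=4$. Each $\theta\in\mathbb P$ has real dimension $d-2$. Let $P_\theta$ be the orthogonal projection onto $\theta$, let $P_\theta^\perp=I-P_\theta$, and let $\alpha(\theta,\theta')$ be the sine of the angle between $\theta$ and $\theta'$. In both cases
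$$|P_\theta^\perp\zeta|=\alpha(\theta,\theta')|\zeta|\quad(\zeta\in\theta'),\qquad |P_{\theta'}y|\le\alpha(\theta,\theta')|y|\quad(y\perp\theta). \tag{11}$$
The function $\alpha$ is a metric on the surface $\mathbb P$, and a ball of radius $\varepsilon\le1$ has area comparable to $\varepsilon^2$. Let $\Theta$ be a maximal $1/n$-separated subset, and let $M=|\Theta|$. Comparing areas shows that $M$ is comparable to $n^2$ and that
$$M^{-1}\#\{\theta\in\Theta:\alpha(\theta,\theta')\le\varepsilon\}\lesssim\varepsilon^2+n^{-2}\qquad(\theta'\in\mathbb P). \tag{12}$$

*Scales.* Fix a power of two $D$ with $\sqrt n\le D\le n$. For $j=0,\dots,J$, put $\ell_j=2^j$ and define the thickness
$$r_j=\max\{1,\ell_j/D\}.$$
Let the width $w_j$ be the least power of two for which $\nu_j:=r_j^{d-2}w_j^2\ge\ell_j^2$. Then
$$1\le r_j\le w_j\le n,\qquad \ell_j^2\le\nu_j<4\ell_j^2.$$
The ratios $r_{j+1}/r_j$ and $w_{j+1}/w_j$ lie in $\{1,2\}$, and $w_j=\ell_j$ when $\ell_j\le D$.

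*Splines.* Let $q=50J$, and let $b$ be the $q$-fold convolution of the indicator of $[0,1)$. This B-spline is nonnegative and supported in $[0,q]$. Its values and first two derivatives are bounded by $4$, and
$$\sum_{k\in\mathbb Z}b(y-k)=1,\qquad b(y)=2^{1-q}\sum_{k=0}^q\binom qk b(2y-k),\qquad |\hat b(z)|=\Big|\frac{\sin(z/2)}{z/2}\Big|^q. \tag{13}$$
For each $\theta\in\Theta$, choose an orthonormal basis $e_1,\dots,e_d$ whose first $d-2$ vectors span $\theta$. For $k\in\mathbb Z^d$ and $x\in\mathbb R^d$, define
$$\beta_{\theta jk}(x)=\prod_{l\le d-2}b\Big(\frac{x\cdot e_l}{r_j}-k_l\Big)\prod_{l>d-2}b\Big(\frac{x\cdot e_l}{w_j}-k_l\Big).$$
Its support is a closed box $Q_{\theta jk}$ with sides $qr_j$ and $qw_j$. This box contains at least $\nu_j$ lattice points, because the unit cubes centered at those points cover the concentric box with sides shorter by $2$.

The family $\Psi_D$ consists of the indicators $1_x$ of the nodes $x\in\Omega$, together with all lattice restrictions of the functions $M^{-1/2}\beta_{\theta jk}$ that are nonzero elements of $V$.

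### 6.2 Estimating $C_1$

**Lemma 5** *(Stability Estimate). The family $\Psi_D$ has $C_1^2\lesssim J^{2d+2}$.*

**Proof.** The parts $v^+$ and $v^-$ have disjoint supports and satisfy $\|v^+\|^2+\|v^-\|^2\le\|v\|^2$. So we may assume $v\ge0$. Fix $\theta$ and omit it from the notation. Let $\mu_{jk}$ and $o_{jk}$ be the minimum and the oscillation of $v$ on $Q_{jk}\cap\mathbb Z^d$. We first show that
$$\sum_ko_{jk}^2\lesssim J^2q^d\|v\|^2. \tag{14}$$

Let $\tilde v$ be the multilinear interpolant of $v$, and let $Q=Q_{jk}$. Let $e(Q)$ be the contribution to $\|v\|^2$ of the edges within distance $2$ of $Q$. Given a lattice point $x\in Q$, choose parallel boxes
$$x\in Q^0\subset Q^1\subset\dots\subset Q^I=Q,\qquad I\lesssim J,$$
where each side of $Q^i$ is the minimum of $2^i$ and the corresponding side of $Q$.

The two longest sides of $Q^i$ are equal and the others are at least $1$. Hence $\operatorname{vol}Q^i\gtrsim(\operatorname{diam}Q^{i+1})^2$. By Poincaré's inequality on a box, the averages of $\tilde v$ over $Q^i$ and $Q^{i+1}$ differ by at most
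$$(\operatorname{vol}Q^i)^{-1/2}\operatorname{diam}Q^{i+1}\,\|\nabla\tilde v\|_{L^2(Q)}\lesssim e(Q)^{1/2}.$$
The value $v(x)$ also differs from the average over $Q^0$ by $O(e(Q)^{1/2})$. Thus $o_{jk}^2\lesssim J^2e(Q)$. Each edge is counted for $O(q^d)$ values of $k$, which gives (14).

By (13), $\beta_{j+1,k'}=\sum_k\pi_{k'k}\beta_{jk}$ with
$$\pi_{k'k}\ge0,\qquad \sum_{k'}\pi_{k'k}=1,\qquad \sum_k\pi_{k'k}\le2^d.$$
Moreover, $\pi_{k'k}>0$ only if $Q_{jk}\subset Q_{j+1,k'}$. Define
$$c_{Jk}=\mu_{Jk},\qquad c_{jk}=\sum_{k'}\pi_{k'k}(\mu_{jk}-\mu_{j+1,k'})\quad(j<J),\qquad c_x=\sum_k\beta_{0k}(x)(v(x)-\mu_{0k}).$$
These coefficients are nonnegative, and telescoping gives
$$v=\sum_xc_x1_x+\sum_{j,k}c_{jk}\beta_{jk}\quad\text{on }\mathbb Z^d. \tag{15}$$
Since all terms are nonnegative, each nonzero term is supported in $\operatorname{supp}v$.

Jensen's inequality gives
$$\sum_kc_{jk}^2\le2^d\sum_{k'}o_{j+1,k'}^2\quad(j<J),\qquad \sum_xc_x^2\lesssim q^d\sum_ko_{0k}^2.$$
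Each box of level $J$ contains at least $n^2$ lattice points. The discrete Poincaré inequality on $\Omega$ therefore gives
$$\sum_kc_{Jk}^2\lesssim q^dn^{-2}|v|^2\lesssim q^d\|v\|^2.$$
By (14), the squares of all the coefficients in (15) sum to $O(J^{2d+2})\|v\|^2$.

Now average (15) over $\theta\in\Theta$. The generator $M^{-1/2}\beta_{\theta jk}$ receives the coefficient $M^{-1/2}c_{\theta jk}$, and $1_x$ receives the average of its coefficients. The bound on the sum of squares is preserved. ∎

### 6.3 Estimating $C_2$

Many plates pass through each node. The next lemma shows that plates meeting at a large angle are nearly orthogonal in energy.

**Lemma 6** *(Angle Estimate). Let $\beta=\beta_{\theta jk}$ and $\beta'=\beta_{\theta'j'k'}$ with $j\le j'$. Use primes for the parameters of level $j'$, and put $\Delta=r'+w\,\alpha(\theta,\theta')$. Then*
$$|a(\beta,\beta')|\lesssim\frac{\nu\nu'}{w'^2\Delta^d}.$$

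**Proof.** The operator $A$ has symbol $\lambda(\xi)=4\sum_l\sin^2(\xi_l/2)\le\min\{|\xi|^2,4d\}$. Poisson summation applied to $\beta\cdot A\beta'$ gives
$$|a(\beta,\beta')|\lesssim\sum_{p\in\mathbb Z^d}\int_{\mathbb R^d}|\hat\beta(2\pi p-\xi)|\,\lambda(\xi)\,|\hat\beta'(\xi)|\,d\xi. \tag{16}$$
By (13) and $q\ge10$,
$$|\hat\beta(\xi)|\lesssim\nu\,(1+r|P_\theta\xi|)^{-10}(1+w|P_\theta^\perp\xi|)^{-10}, \tag{17}$$
and similarly for $\beta'$.

Consider first $p=0$. Write $\xi=\zeta+\eta$ with $\zeta\in\theta'$ and $\eta\perp\theta'$. By (11) and $w\le w'$,
$$1+w\alpha|\zeta|\le(1+w|P_\theta^\perp\xi|)(1+w'|\eta|).$$
It follows that
$$|\hat\beta(-\xi)\hat\beta'(\xi)|\lesssim\nu\nu'(1+\Delta|\zeta|)^{-5}(1+w'|\eta|)^{-5}.$$
The variables $\zeta$ and $\eta$ have dimensions $d-2\le2$ and $2$. Integrating against $|\zeta|^2+|\eta|^2$ bounds the term $p=0$ by a constant times
$$\nu\nu'\,\Delta^{2-d}w'^{-2}(\Delta^{-2}+w'^{-2}).$$
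Since $\Delta\le2w'$, this has the asserted size.

For $p\ne0$, one of $\xi$ and $2\pi p-\xi$ has length at least $\pi|p|$. In any orthonormal basis it then has a coordinate of size at least $\pi|p|/2$. For $|z|\ge\pi/2$,
$$\Big|\frac{\sin(z/2)}{z/2}\Big|\le\min\{0.91,\ 2/|z|\}.$$
So one Fourier factor in (16) is $O(n^2\,0.91^q|p|^{-5})$, while the other has $L^1$ norm $O(1)$ by (17). As $0.91^{50}<2^{-6}$, the terms with $p\ne0$ total $O(n^{-4})$. This is also within the asserted bound, because $\nu\nu'w'^{-2}\Delta^{-d}\ge(2n)^{-4}$. ∎

**Lemma 7** *(Summation Estimate). The family $\Psi_D$ has $C_2\lesssim J^{d+2}\max\{D,(n/D)^{d-2}\}$.*

**Proof.** Partition $\mathcal E$ into blocks by level, with the nodal generators forming one additional group. Consider levels $j\le j'$ and fixed orientations $\theta,\theta'$.

An entry vanishes unless the two boxes are within distance $1$. By (11), each box has diameter $O(qw')$, and its projection onto $\theta'$ has diameter $O(q\Delta)$. So, if either box is fixed, all boxes interacting with it lie in a region of volume $O(q^d\Delta^{d-2}w'^2)$. The boxes of the two systems contain disjoint cells of volumes $\nu$ and $\nu'$, respectively. Thus, for these orientations, a row and a column have at most
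$$O(q^d\Delta^{d-2}w'^2/\nu')\qquad\text{and}\qquad O(q^d\Delta^{d-2}w'^2/\nu)$$
nonzero entries, respectively.

The average of $\Delta^{-2}$ over either orientation is at most $r'^{-2}$. It is also $O(J/w^2)$, as one sees by applying (12) to $\alpha\le1/n$ and to the dyadic ranges of $\alpha$ above $1/n$. By Lemma 6, the row sums and column sums of the whole block are therefore at most constants times
$$\frac{Jq^d\,\nu}{\max\{w,r'\}^2}\qquad\text{and}\qquad\frac{Jq^d\,\nu'}{\max\{w,r'\}^2}.$$
Schur's test bounds the norm of the block by a constant times $Jq^d\,\ell\ell'/\max\{w,r'\}^2$.

If $\ell\le D$, then $w=\ell$ and
$$\frac{\ell\ell'}{\max\{w,r'\}^2}\le\frac{\ell'}{r'}\le D.$$
If $\ell>D$, then $r=\ell/D$ and
$$\frac{\ell\ell'}{w^2}\le\frac{r^{d-2}\ell'}{\ell}=\frac{r^{d-3}\ell'}{D}\le(n/D)^{d-2}.$$

It remains to treat the nodal generators. Their diagonal block has norm at most $4d$. The bounds on the derivatives of $b$ give $|a(1_x,\beta_{\theta jk})|\lesssim r_j^{-2}$. A node interacts with $O(Mq^d)$ plates of level $j$, and such a plate interacts with $O(q^d\nu_j)$ nodes. Including the factor $M^{-1/2}$, Schur's test bounds this block by $O(q^d\ell_j/r_j^2)=O(q^dD)$.

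There are $J+2$ groups, so the norm of $\mathcal E$ is at most $J+2$ times the largest block norm. ∎

### 6.4 Convergence rate

Take $D$ to be the least power of two that is at least $n^{(d-2)/(d-1)}$. Lemmas 5 and 7 give
$$\kappa\lesssim J^{3d+4}\,n^{(d-2)/(d-1)}.$$

To obtain a common stepsize, let $\varepsilon=\min_i\|\psi_i\|^2$. Replace each $\psi_i$ by $\lceil\|\psi_i\|^2/\varepsilon\rceil$ copies of $\sqrt\varepsilon\,\psi_i/\|\psi_i\|$. This affects $C_1$, $C_2$ and $\Lambda$ in the same way as multiplying each $\psi_i$ by a factor in $[1,\sqrt2]$. So $C_1$ does not increase, and $C_2$ and $\Lambda$ at most double.

Now rescale all generators so that $C_2=1/(2B)$. The common stepsize is $\gamma=\|\psi_i\|^2\le C_2$, and $C_1^2=2B\kappa$. Lemma 2 applies with $T_0\lesssim B^2\kappa$.

For $B=1$ we can instead take $D=n$. In the appendix we show that $\Psi_n$ has $\Lambda\lesssim J$. Equalize the norms as above and rescale so that $\Lambda=1$. Then $C_1^2\lesssim J^{2d+3}$. Each step multiplies the error by $I-S_Z$, whose norm is at most $1-C_1^{-2}$. We have proved the following.

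**Theorem 2.** *Let $d\in\{3,4\}$, and consider the method (5) for problem (1).*

*(a) There is a family of lines and, for each $B\ge1$, a common stepsize $\gamma\le1/(2B)$, both independent of $Z$, such that*
$$E(t)\le2^{-\lfloor t/T_0\rfloor}E(0),\qquad T_0\lesssim B^2h^{-\frac{d-2}{d-1}}|\log h|^{3d+4},$$
*for every $Z$, every initial point and every admissible schedule.*

*(b) For $B=1$, there is a family of lines with a common stepsize, both independent of $Z$, for which $T_*\lesssim|\log h|^{2d+3}$.*

**Remark 2.** The construction uses of order $h^{-2}$ orientations, and we have not optimized the logarithms. It determines the best exponent for the number of parallel steps and is not offered as an economical solver. We do not settle the optimal exponent for $d\ge5$ or for subspaces of higher dimension.

## 7 Applications

### 7.1 Obstacle problems

Consider minimizing $F$ over $\{v\in V:v\ge\chi\text{ on }\Omega\}$. Let $\bar u$ be the solution and $Z=\{x\in\Omega:\bar u(x)=\chi(x)\}$. Assume nondegeneracy, that is, $A\bar u-f>0$ on $Z$. Every $Z$ occurs in this way with $\chi=0$: take $\bar u=1_{\Omega\setminus Z}$ and $f=A\bar u-1_Z$.

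Let processor $i$ minimize $F(z_i(t)+s\phi_i)$ subject to $z_i(t)+s\phi_i\ge\chi$, and apply the fraction $\gamma_i$ of that correction. Suppose that $z_i(t)\in\bar u+V_Z$ is sufficiently close to $\bar u$. If $i\in I_Z$, the constraint does not restrict the line search, and the update is (5). If $i\notin I_Z$, any nonzero feasible correction is nonnegative and not identically zero on $Z$. By nondegeneracy, $F$ has positive derivative in that direction, so the minimizer is $s=0$.

Thus, on any finite time interval, the method coincides with (5) for sufficiently small initial errors in $V_Z$. The error equation of (5) is homogeneous. Hence the lower bound of Theorem 1 holds for this obstacle method, already with the zero obstacle and initial points arbitrarily close to the solution.

Conversely, for the family in Theorem 2(a), inequality (7) bounds all increments in terms of $E(0)$. Every $z_i(t)$ therefore stays within a fixed multiple of $\|u(0)-\bar u\|$ of $\bar u$. So the rate in Theorem 2(a) holds for all initial points in $\bar u+V_Z$ sufficiently close to a nondegenerate solution. The neighborhood may depend on the problem and on $h$. We make no claim about the time needed to identify the contact set.

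### 7.2 Multigrid methods

For comparison, consider the nodal lines of [11, §7.2] on uniformly refined meshes of the cube, with arbitrary stepsizes. Lower bounds for the sequential method with this decomposition are given in [12]; the following calculation is all that we need.

Choose a power of two $R$ with $R^d$ comparable to $n^2$, and let $Z=\Omega\cap R\mathbb Z^d$. Every hat function on a mesh of width $r\ge R$ is centered in $Z$ and is therefore unused. On a mesh of width $r<R$ there are $O(N/r^d)$ hat functions. After normalization, each satisfies $\langle1,\phi_i\rangle^2\lesssim r^{d+2}$. Since $\gamma_i\le C_2$,
$$\sum_{i\in I_Z}\langle1,\psi_i\rangle^2\lesssim C_2NR^2.$$
For large $n$, the function $v$ of Lemma 3 formed with this $Z$ has $\langle1,v\rangle\gtrsim N$ and $\|v\|^2\lesssim N/n^2$. Then (8) gives
$$\kappa\gtrsim n^2/R^2\gtrsim h^{-(2-4/d)}.$$
By Lemma 1, the nodal decomposition has $T_*\gtrsim h^{-2/3}$ for $d=3$ and $T_*\gtrsim h^{-1}$ for $d=4$ whenever $B\ge2$. For fixed $B\ge2$, the optimal exponents are $1/2$ and $2/3$, respectively.

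## 8 Appendix

We show that $\Lambda\lesssim J$ for $\Psi_n$. Here $r_j=1$ and $\nu_j=w_j^2$. Fix $v\in V$, a level $j$ and an orientation $\theta$. Regard $Av$ as a finite signed measure on $\mathbb Z^d$, with Fourier transform $\lambda\hat v$.

Apply Parseval's identity in the translation index $k$, and then the Cauchy–Schwarz inequality to the resulting periodization. Since $\sum_{p\in\mathbb Z}|\hat b(z+2\pi p)|\le1$ for $q\geq 2$, this gives
$$\sum_ka(v,\beta_{\theta jk})^2\lesssim\int_{\mathbb R^d}\lambda(\xi)^2|\hat v(\xi)|^2\,|\hat\beta_{\theta j0}(\xi)|\,d\xi.$$
Each $\xi\ne0$ lies in a unique $\theta_\xi\in\mathbb P$. By (17) and (11),
$$|\hat\beta_{\theta j0}(\xi)|\lesssim w_j^2\,(1+|\xi|)^{-5}\big(1+w_j|\xi|\,\alpha(\theta,\theta_\xi)\big)^{-5}.$$
By (12), the average of the last factor over $\Theta$ is $O((w_j|\xi|)^{-2}+n^{-2})$. Hence
$$M^{-1}\sum_\theta|\hat\beta_{\theta j0}(\xi)|\lesssim(1+|\xi|^{-2})(1+|\xi|)^{-5}.$$
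On $[-\pi,\pi]^d$, the $2\pi\mathbb Z^d$-periodization of the right-hand side is $O(|\xi|^{-2})$, and therefore $O(1/\lambda(\xi))$. It follows that
$$M^{-1}\sum_{\theta,k}a(v,\beta_{\theta jk})^2\lesssim\int_{[-\pi,\pi]^d}\lambda|\hat v|^2\,d\xi\lesssim\|v\|^2.$$
The nodal generators contribute at most $4d\|v\|^2$. Summing over the $J+1$ levels gives $\Lambda\lesssim J$.

## References

[1] L. Badea, X.-C. Tai, and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.*, 41:1052–1073, 2003.

[2] E. J. Candès and D. L. Donoho. Ridgelets: a key to higher-dimensional intermittency? *Phil. Trans. R. Soc. Lond. A*, 357:2495–2509, 1999.

[3] D. Chazan and W. L. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[4] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, Boston, 1997.

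[5] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

[6] R. Kornhuber. Monotone multigrid methods for elliptic variational inequalities I. *Numer. Math.*, 69:167–184, 1994.

[7] R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. *Contemp. Math.*, 180:49–60, 1994.

[8] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, Cambridge, 2010.

[9] J. Mandel. A multilevel iterative method for symmetric, positive definite linear complementarity problems. *Appl. Math. Optim.*, 11:77–95, 1984.

[10] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

[11] X.-C. Tai and P. Tseng. Convergence rate analysis of an asynchronous space decomposition method for convex minimization. Report 120, Department of Mathematics, University of Bergen, 1998. Journal version: *Math. Comp.*, 71:1105–1135, 2002. Section and equation numbers refer to the report.

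[12] *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*. Preprint, arXiv:2612.49630.
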